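# The Limits of Information Compression in Dynamic Disclosure Games with Several Receivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-horizon games in which a principal runs a public experiment on a hidden Markov state at each stage, after which $n$ long-lived receivers act simultaneously. The sets of states, actions and messages are finite, there are at least as many messages as states, and every announced experiment is interpreted by Bayes' rule. For $n=1$, Tang and Subramanian proved that there is an exact Perfect Bayesian equilibrium whose strategies use only the current belief. They left the case of several receivers open. We show that their result fails with two receivers, two states and two stages. We then bound the memory that must be added to the belief, in the worst case over games with $n\ge2$. With two states, one bit is necessary and sufficient. With three states, finite memory suffices, but no single size serves all games. With four states, uncountable memory can be necessary. It always suffices to record the $n$ continuation payoffs of the receivers. Conversely, there is a game with $2n+2$ states in which, in every equilibrium, these payoffs fill an $n$-dimensional set at a single belief. Our lower bounds use exact ties in payoffs, and those for three or more states use histories off the equilibrium path.

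## I. INTRODUCTION

Public information usually has more than one listener. A test result released by a health authority reaches several local governments, and a traffic report reaches several fleet operators. The decision of each listener affects the others, and it affects the system that will be measured next. The record of past announcements and decisions grows with time, so one would like to know how much of it the participants need to keep.

Tang and Subramanian [1] answered this question for one receiver. In their *signal picking game*, a principal commits to one public experiment at a time, as in a repeated version of Bayesian persuasion [2]. They proved that there is always an equilibrium in Canonical Belief Based (CBB) strategies, which retain only the current belief about the state. Their proof keeps the value functions piecewise linear. They observed that a second receiver destroys this property [1, Sec. VI], but did not decide whether it also destroys CBB equilibria.

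There are reasons to expect that it does not. The canonical belief is strategy-independent. In games with finitely many actions, strategy-independent compressions of this kind support equilibria [3], [4], and the counterexample to belief-based existence in [4] concerns a strategy-dependent compression. For several receivers and an informed sender, [5] gives a recursion that produces a belief-based equilibrium whenever its fixed point equations can be solved. Under full commitment, memory is known to raise the sender's optimal payoff [6], but that is a different question from existence.

The principal, however, has a continuum of experiments. In games with continuous actions, an early mover may have no best response unless later ties are broken according to the history [7]–[9], and sometimes no subgame-perfect equilibrium exists at all [10]; see [11] for general existence theorems. Recording continuation payoffs is a classical way to make equilibria recursive [12], [13]. We use both ideas. To our knowledge, these works give no matching bounds on the memory that existence requires.

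**Contributions:** We consider exact equilibria of finite-horizon games with $n\ge2$ receivers, at most $k$ states, and at least as many messages as states. We attach a recursively updated *label* to the belief and ask how many labels a single belief may need. The worst case over games is as follows.

| States | Labels needed at one belief |
|---|---|
| $k=2$ | exactly two |
| $k=3$ | finitely many, with no bound common to all games |
| $k\ge4$ | a continuum, of dimension between $\min\{n,\lfloor k/2\rfloor-1\}$ and $\min\{n,k-3\}$ |
| $k\ge 2n+2$ | a continuum, of dimension exactly $n$ |

Dimension refers to the set of continuation payoffs that the labels encode. Thus one receiver needs no memory beyond the belief, while $n\ge2$ receivers can need the entire vector of their continuation payoffs. The lower bounds use at most three stages and hold for all equilibria, including mixed ones. They rely on ties, as we discuss in Section VI.

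**Organization:** Section I-A gives a game with no CBB equilibrium. Section II defines the model, and Section III collects tools from semialgebraic geometry. Section IV states the upper and lower bounds. Section V constructs the games behind the lower bounds. Sections VI and VII discuss limitations and open questions. The Appendix contains the remaining proofs.

**Notation:** We write $\Delta(\mathcal X)$ for the distributions on a finite set $\mathcal X$, and $\delta_x$ for the point mass at $x$. For a function $f$ of the state and a belief $z$, we put $f(z)=\sum_x z(x)f(x)$. The concave closure of $v$ is $\operatorname{cav}v$. The principal is player $A$, and the receivers are $1,\dots,n$.

### A. A Motivating Example

**Example 1.** There are two receivers and two stages. The state lies in $\{0,1\}$, and we identify a belief with the probability of state $1$. The prior is $1/2$. At each stage the principal runs a public experiment, and then the receivers act.

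At stage 1, receiver 1 chooses $a\in\{0,1\}$ and receiver 2 makes a guess $\hat x\in\{0,1\}$. In state $x$ the rewards are
$$r_1^1=-\tfrac32a,\qquad r_1^2=\mathbf 1_{\{\hat x=x\}},\qquad r_1^A=a+\mathbf 1_{\{\hat x=x\}}.$$
The next state is $1$ with probability $(x+a)/2$. At stage 2, receiver 1 chooses a bit $b$, and receiver 2 chooses a bit $b'$ and a new guess $\hat x$. The rewards are
$$r_2^1=b(1-2b')+2\hat x-1,\qquad r_2^2=b'(4b-1-2x)+\mathbf 1_{\{\hat x=x\}},\qquad r_2^A=x(\tfrac32-2b).$$

Suppose that a CBB equilibrium exists, possibly in mixed strategies.

At a stage-2 posterior $z$, the bits $b,b'$ form a matching pennies game. Its unique equilibrium has $\mathbb P(b=1)=(1+2z)/4$ and $\mathbb P(b'=1)=1/2$ (Lemma 3). The principal therefore receives $z(1-z)$. This is strictly concave, so the principal reveals nothing at stage 2. If stage 2 begins with belief $p$, receiver 1 then receives $1$ for $p>1/2$ and $-1$ for $p<1/2$. For $p=1/2$, receiver 1 receives some number $w$, which does not depend on the history.

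At a stage-1 posterior $z$, the next belief is $(z+a)/2$. The guess does not affect it, so receiver 2 guesses a most likely state. Receiver 1's gain from $a=1$ over $a=0$ is
$$\tfrac12\ \text{ for }0<z<1,\qquad w-\tfrac12\ \text{ for }z=0,\qquad -w-\tfrac12\ \text{ for }z=1.$$
Let $\Lambda(z)=2+(1-z)/4$. Under $a=0$ the principal's total payoff is at most $5/4<\Lambda(z)$. Under $a=1$ it is
$$1+\max\{z,1-z\}+\frac{1-z^2}4=\Lambda(z)-\Big(\min\{z,1-z\}-\frac{z(1-z)}4\Big).$$
This is at most $\Lambda(z)$, with equality only for $z\in\{0,1\}$.

By inducing the posteriors $\nu$ and $1-\nu$ for small $\nu>0$, the principal gets arbitrarily close to $\Lambda(1/2)$. The equilibrium must therefore attain $\Lambda(1/2)$. Since $\Lambda$ is affine, this requires full revelation, followed by $a=1$ at both $z=0$ and $z=1$. But then $w\ge\frac12$ and $w\le-\frac12$. Hence no CBB equilibrium exists.

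## II. PROBLEM FORMULATION

We follow [1], except that there are $n$ receivers. At each stage $t=1,\dots,T$ there is a state $X_t\in\mathcal X_t$, which nobody observes. The prior of $X_1$ is $\hat\pi$. A stage proceeds as follows.

1. The principal announces an experiment $\sigma_t:\mathcal X_t\to\Delta(\mathcal M_t)$.
2. Everyone observes a message $M_t\sim\sigma_t(X_t)$.
3. The receivers simultaneously choose actions $U_t^i\in\mathcal U_t^i$, and everyone observes the profile $U_t\in\mathcal U_t$.
4. Each player $i$ earns the unobserved reward $r_t^i(X_t,U_t)$, and $X_{t+1}\sim P_t(X_t,U_t)$.

Each player maximizes their expected total reward. We write $k=\max_{t\le T}|\mathcal X_t|$.

**Assumption 1.** The sets $\mathcal X_t,\mathcal U_t^i,\mathcal M_t$ are finite, and $|\mathcal M_t|\ge|\mathcal X_t|$.

Let $\mathcal H_t^A$ be the set of public histories before step 1, and $\mathcal H_t^B$ the set before step 3. Strategies are Borel behavioral strategies. The principal may randomize, in which case the realized experiment is announced.

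Each history carries a *canonical belief* about $X_t$. It starts at $\hat\pi$. After step 2, the belief $p$ is replaced by the Bayesian posterior $z$, or by the uniform distribution if the message had probability zero. After step 4, it becomes
$$\ell_t(z,u)=\sum_x z(x)P_t(x,u).$$

A *splitting* of $p$ is a finite list of weights $\lambda_j\ge0$ and beliefs $z_j$ with $\sum_j\lambda_jz_j=p$. Under any choice of experiment, the posterior has mean $p$. Conversely, any splitting with at most $|\mathcal M_t|$ terms is induced by the experiment $\sigma(j|x)=\lambda_jz_j(x)/p(x)$, defined arbitrarily where $p(x)=0$ [2].

**Definition 1 (PBE).** A Perfect Bayesian Equilibrium is a strategy profile that is sequentially rational at every history under the canonical beliefs.

These are also the beliefs of the equilibria in [1]. In particular, an unexpected experiment is interpreted by Bayes' rule.

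**Definition 2.** A strategy profile is *labelled* if a label is attached to every history so that:

- after each of steps 2 and 4, the new label is a function of the stage, the previous belief, the previous label, and the new observation, which is $(\sigma_t,M_t)$ or $U_t$;
- each player's behavior is a function of the stage, the current belief and the current label.

The *label set* of a belief, in $\mathcal H_t^A$ or in $\mathcal H_t^B$, consists of the labels of the histories with that belief. A profile is *CBB* if it can be labelled with one label per belief.

For a profile $g$ and $h\in\mathcal H_t^A$, let $w^g(h)\in\mathbb R^n$ be the vector of the receivers' expected rewards from stage $t$ onward. Define
$$\mathcal W_t^g(p)=\{w^g(h):h\in\mathcal H_t^A\text{ has belief }p\}.$$

**Remark 1.** In a labelled profile, backward induction shows that $w^g(h)$ depends only on the stage, the belief and the label. The label set of $p$ therefore maps onto $\mathcal W_t^g(p)$.

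## III. BACKGROUND: SEMIALGEBRAIC GEOMETRY

A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities. A map is semialgebraic if its graph is. We use the following standard facts [14], [15].

- **(S1)** Any set defined by a first-order formula from semialgebraic sets is semialgebraic. This includes images and closures.
- **(S2)** A semialgebraic family of nonempty sets has a semialgebraic selection. In a semialgebraic family of finite sets, the sizes are bounded.
- **(S3)** Semialgebraic maps do not increase dimension. A finite union has the largest dimension of its members, and sets of dimension zero are finite. A nonempty semialgebraic set $S$ satisfies $\dim(\operatorname{cl}S\setminus S)<\dim S$.
- **(S4)** A bounded semialgebraic map on a compact interval has finitely many discontinuities, and all its one-sided limits exist.

For a map $f$, let $\Gamma(f)$ be the closure of its graph. The *fiber* of a set of pairs over $p$ is the set of $w$ for which $(p,w)$ is in the set.

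**Lemma 1.** If $f:S\to\mathbb R^q$ is semialgebraic, every fiber of $\Gamma(f)$ has dimension at most $\max\{\dim S-1,0\}$.

*Proof.* See Appendix A. ∎

The next lemma takes the place of the triangulations in [1]. It says that a principal who reveals anything can do so using posteriors from a set of lower dimension.

**Lemma 2.** Let $v:\Delta(\mathcal X)\to\mathbb R$ be bounded, upper semicontinuous and semialgebraic. Then $V=\operatorname{cav}v$ is continuous and semialgebraic. Moreover, there is a semialgebraic set $Z\subset\Delta(\mathcal X)$ with $\dim Z\le|\mathcal X|-2$ that has the following property. Every $p$ with $v(p)<V(p)$ has a splitting with at most $|\mathcal X|$ terms such that all $z_j\in Z$ and $\sum_j\lambda_jv(z_j)=V(p)$.

*Proof.* See Appendix A. ∎

## IV. MAIN RESULTS

We first state how much memory is enough.

**Theorem 1.** Every game satisfying Assumption 1 has a labelled PBE with the following properties.

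(a) The label is the vector in $\mathbb R^n$ of the receivers' continuation payoffs, and the principal does not randomize.

(b) Every label set is semialgebraic, of dimension at most $\min\{n,\max\{k-3,0\}\}$. In particular, if $k\le3$, the label sets are finite, with a common bound that depends on the game.

(c) If $k=2$, every label set has at most two elements.

*Proof Outline.* Working backward, we select one equilibrium at each belief and close the graph of the selection. Closing the graph guarantees that the principal has a best response, and the limit points that it adds become labels. Lemma 1 bounds their dimension by $k-2$.

To save one more dimension, we track which limit points are used. Several labels can newly arrive at one belief only through an informative experiment or a non-injective transition. In both cases the beliefs involved lie in a set of dimension at most $k-2$, and we apply Lemma 1 to that set. Appendix B gives the details. ∎

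The lower bounds hold for all message sets allowed by Assumption 1.

**Theorem 2.**

(a) There is a game with $n=k=T=2$ that has no CBB PBE.

(b) For every $L$ there is a game with $n=2$ and $k=T=3$, and a belief $p^*$, such that $|\mathcal W_3^g(p^*)|\ge L$ for every PBE $g$.

(c) Let $n\ge2$ and $1\le d\le n$. There is a game with $n$ receivers, $k=2d+2$ and $T=3$, a belief $p^*$, and a nonempty open set $O\subset\mathbb R^d$ with the following property. For every PBE $g$, the projection of $\mathcal W_3^g(p^*)$ onto the first $d$ coordinates contains $O$.

*Proof Outline.* Part (a) is Example 1. For (b) and (c), we design a last stage in which the receivers' payoffs depend on the direction from which the belief approaches $p^*$. At the preceding stage, the principal's payoff is highest when these payoffs match a target determined by the posterior. The principal can come arbitrarily close to the highest payoff by approaching $p^*$ from a suitable direction. A best response must therefore meet the target at $p^*$ itself. The first stage produces histories with different targets. See Section V and Appendix C. ∎

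**Corollary 1.** In the game of Theorem 2(c), every labelled PBE has uncountably many labels at $p^*$. If the labels lie in $\mathbb R^q$, and the continuation payoffs at $p^*$ are a locally Lipschitz or semialgebraic function of the label, then $q\ge d$.

*Proof.* Apply Remark 1. Locally Lipschitz maps do not increase Hausdorff dimension, and semialgebraic maps obey (S3). ∎

Adding receivers who have a single action extends Theorem 2(a) and (b) to every $n\ge2$. This gives the table in Section I.

## V. EXAMPLES

Our building block is a matching pennies game. A game of this kind gives the principal a strictly concave payoff in [1, Sec. VI], and the use of mixed actions to perform arithmetic is familiar from [16].

A *gadget* $(N,D)$ is specified by two functions of the state. It is played by two receivers: a *speaker*, who chooses a bit $b$, and a *checker*, who chooses a bit $b'$. In state $x$ the speaker earns $b(1-2b')$, and the checker earns $b'(bD(x)-N(x))$.

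**Lemma 3.** At a belief $z$ with $0<N(z)<D(z)$, the gadget has a unique Nash equilibrium. It has $\mathbb P(b=1)=N(z)/D(z)$ and $\mathbb P(b'=1)=1/2$, and both players earn zero.

*Proof.* See Appendix C. ∎

We will add up gadgets played with separate bits, together with rewards that their recipient cannot influence. A receiver can change one bit without changing the others. Hence every Nash equilibrium of the sum restricts to an equilibrium of each gadget.

**Example 2.** Let either $d=n\ge2$ or $(d,n)=(1,2)$. Receivers are indexed modulo $n$. The game has three stages, with
$$\mathcal X_1=\mathcal X_2=F\cup G,\qquad F=\{f_0,\dots,f_d\},\qquad \mathcal X_3=\{*,0,1,\dots,d\}.$$
Its parameters are:

- a nonempty finite set $G$, disjoint from $F$;
- a set of *tags* $\{1,\dots,L,\mathrm{out}\}$;
- kernels $K_\tau:G\to\Delta(\{0,\dots,d\})$ for $\tau=1,\dots,L$;
- a score $S(x,\tau)$ for each $x\in\mathcal X_2$ and each tag $\tau$.

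A tag $\tau$ *leads by* $\gamma$ at $z$ if $S(z,\tau)\ge S(z,\tau')+\gamma$ for every other tag $\tau'$. We require that $\mathrm{out}$ leads by $2$ at every belief supported on $G$.

*Stage 1.* The prior is uniform, each receiver has one action, all rewards are zero, and $X_2=X_1$.

*Stage 3.* There are two families of gadgets.

- For each $x'\in\mathcal X_3$, speaker 1 and checker 2 play the gadget with $N(x)=1+\mathbf 1_{\{x=x'\}}$ and $D=3$. Call the speaker's bit $b_{x'}$. In state $x$, the principal earns $2-3b_x$.
- For each $i=1,\dots,d$, speaker $i+1$ and checker $i$ play the gadget with $N(x)=\mathbf 1_{\{x\ne*\}}+\mathbf 1_{\{x=i\}}$ and $D(x)=3\cdot\mathbf 1_{\{x\ne *\}}$. Receiver $i$ also earns $3b-1$, where $b$ is the speaker's bit in this gadget.

We multiply the receivers' stage-3 rewards by a constant $\eta\in(0,1]$ that makes them at most $1/(8n)$ in absolute value. Put $\varepsilon=4^{-n}\eta$.

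*Stage 2.* Receiver $i$ chooses $a_i\in\{\mathrm{go},\mathrm{stop},\mathrm{alarm}\}$, where alarm is available only for $i\le d$. Receiver 1 also chooses a tag $\tau$.

A profile *continues* if everyone plays go and $\tau\neq\mathrm{out}$. After a continuing profile, states in $F$ move to $*$, and a state $x\in G$ moves according to $K_\tau(x)$. After any other profile, the next state is $0$.

Let $s_1=1$ and $s_i=-1$ for $i\ge2$, and define
$$Y_i=s_i\big(\mathbf 1_{\{a_{i+1}=\mathrm{go}\}}-\tfrac12\big).$$
Receiver $i$ earns $-Y_i$ from go, $0$ from stop, and $Y_i-\varepsilon\mathbf 1_{\{x=f_i\}}$ from alarm. Receiver 1 earns $S(x,\tau)$ in addition. The principal earns
$$\frac1\varepsilon\sum_{i=1}^d\Big[\big(2\cdot\mathbf 1_{\{x\in F\}}-\mathbf 1_{\{x=f_i\}}\big)Y_i-4\cdot\mathbf 1_{\{x\in F,\ a_i=\mathrm{alarm}\}}\Big]-2\cdot\mathbf 1_{\{x\in G,\ \tau\ne\mathrm{out}\}}.\tag{1}$$

The choices between go and stop form a cyclic matching pennies game, as in [17]. This game converts the continuation payoffs into mixing probabilities. The principal gains as $\mathbb E[Y_i]$ rises, until it passes a threshold and receiver $i$ sounds the alarm. This pins down each continuation payoff from both sides.

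To describe the targets, put $\alpha_{i+1}(y)=\frac12+s_iy_i$ for $y\in\mathbb R^n$. For $\zeta\in\Delta(F)$ with full support, write $\zeta_i=\zeta(f_i)$ and define
$$y^\zeta=(\varepsilon\zeta_1,\dots,\varepsilon\zeta_d,0,\dots,0),\qquad \Phi_i(\zeta)=\frac{\varepsilon\zeta_i}{\prod_{j\ne i}\alpha_j(y^\zeta)}\quad(1\le i\le d).$$
Every $\alpha_j(y^\zeta)$ is at least $1/4$, so $\sum_i\Phi_i(\zeta)\le4^{n-1}\varepsilon<\eta$. Hence there is a unique $\rho^\zeta\in\Delta(\{0,\dots,d\})$ with $\eta\rho^\zeta(i)=\Phi_i(\zeta)$ for $1\le i\le d$.

We call $\zeta$ *attainable* if some tag $\tau\ne\mathrm{out}$ leads by $2$ at $\zeta$, and $\sum_x\xi(x)K_\tau(x)=\rho^\zeta$ for some $\xi\in\Delta(G)$.

**Proposition 1.** Let $\zeta$ be attainable. In every PBE of Example 2, there is a history in $\mathcal H_3^A$ with belief $\delta_*$ at which receivers $1,\dots,d$ have continuation payoffs $\Phi_1(\zeta),\dots,\Phi_d(\zeta)$.

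*Proof.* See Appendix C. ∎

Two choices of the parameters give the remaining parts of Theorem 2.

**Example 3 (three states).** Take $(d,n)=(1,2)$ and $G=\{f'\}$. For $\tau=1,\dots,L$, define $\zeta^\tau$ by $\zeta^\tau_1=\tau/(L+1)$, and put $K_\tau(f')=\rho^{\zeta^\tau}$. With $R=2(L+1)^2$, the scores for $x\in F$ are
$$S(x,\tau)=-R\big(\mathbf 1_{\{x=f_1\}}-\zeta_1^\tau\big)^2,\qquad S(x,\mathrm{out})=-R-2.$$
The remaining scores are $S(f',\tau)=0$ and $S(f',\mathrm{out})=2$.

At $\zeta^\tau$, tag $\tau$ beats another numbered tag $\tau'$ by $R(\zeta_1^\tau-\zeta_1^{\tau'})^2\ge2$, and it beats $\mathrm{out}$ by at least $2$. So all $L$ beliefs $\zeta^\tau$ are attainable.

**Example 4 ($2d+2$ states).** Take $G=\{f'_0,\dots,f'_d\}$, $L=1$ and $K_1(f_i')=\delta_i$. Put $S(x,1)=2\cdot\mathbf 1_{\{x\in F\}}$ and $S(x,\mathrm{out})=2\cdot\mathbf 1_{\{x\in G\}}$. Every $\zeta\in\Delta(F)$ with full support is attainable.

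## VI. DISCUSSION

The beliefs in all our examples are strategy-independent, so this property alone does not account for the existence theorem of [1]. That theorem also needs a continuous value function for the receiver. A lone receiver is indifferent whenever they switch actions, so a switch causes no jump in their payoff. With two receivers, a switch by one can cause a jump for the other. If the principal's payoff is strictly concave there, no experiment smooths the jump away.

Our lower bounds have three limitations.

- They concern exact equilibria.
- They use ties. At the last stage, the principal's reward does not depend on the actions that make the receivers' payoffs jump. We make no claim about generic rewards.
- Theorem 2(b) and (c) count histories off the equilibrium path. This is unavoidable in (c), since the equilibrium of Theorem 1 reaches only finitely many histories with positive probability.

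The other extension raised in [1, Sec. VI], a noisy public observation with one receiver, behaves differently. Suppose that the observation $o$ takes finitely many values. The continuation term then becomes $\sum_o\bar V(L_{u,o}z)$, where $L_{u,o}$ is the linear map giving the unnormalized next belief and $\bar V(q)=\|q\|_1V(q/\|q\|_1)$, with $\bar V(0)=0$. As in [18], this term is continuous and piecewise linear whenever $V$ is. The structure used in [1] therefore survives that extension.

## VII. CONCLUSION AND FUTURE WORK

The existence of CBB equilibria in the signal picking game does not extend beyond one receiver. With several receivers, the worst-case memory needed in addition to the belief is one bit for two states, finite for three states, and uncountable from four states on. With at least $2n+2$ states, its dimension is exactly $n$.

Two questions remain. One is to find the exact dimension for $5\le k\le2n+1$. The other is to decide whether CBB equilibria exist for generic rewards.

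## APPENDIX

### A. Proofs of Geometric Results

*Proof of Lemma 1.* The graph of $f$ has dimension $\dim S$. By (S3), the points added by its closure form a set of dimension at most $\dim S-1$. A fiber of $\Gamma(f)$ consists of added points and at most one point of the graph. ∎

*Proof of Lemma 2.* The set $\{(z,y):\inf v\le y\le v(z)\}$ is compact, so its convex hull is compact too. The upper boundary of this hull is the graph of $V$. Thus $V$ is upper semicontinuous, and each value $V(p)$ is attained by a splitting. Carathéodory's theorem and (S1) show that $V$ is semialgebraic. A finite concave function on a polytope is lower semicontinuous [19, Thm. 10.2], so $V$ is continuous.

The set $C=\{v=V\}=\{v\ge V\}$ is closed. Define
$$Z=C\cap\operatorname{cl}(\Delta(\mathcal X)\setminus C).$$
Applying (S3) to $\Delta(\mathcal X)\setminus C$ gives $\dim Z\le|\mathcal X|-2$.

Let $p\notin C$, and take a splitting with positive weights that attains $V(p)$. Then
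$$V(p)=\sum_j\lambda_jv(z_j)\le\sum_j\lambda_jV(z_j)\le V(p).$$
Equality in the first inequality gives $z_j\in C$ for all $j$. Equality in the second shows that the concave function $V$ is affine on $\operatorname{conv}\{z_j\}$.

Let $z'_j$ be the first point of $C$ on the segment from $p$ to $z_j$. Then $z'_j\in Z$, and $z_j'=p+\beta_j(z_j-p)$ for some $\beta_j\in(0,1]$. Weights proportional to $\lambda_j/\beta_j$ express $p$ as a convex combination of the $z_j'$. By Carathéodory's theorem, at most $|\mathcal X|$ of these points suffice. Since $v=V$ at these points and $V$ is affine on their hull, the resulting splitting attains $V(p)$. ∎

### B. Proof of Theorem 1

We construct, backward in $t$, a continuous semialgebraic function $V_t:\Delta(\mathcal X_t)\to\mathbb R$ and a bounded semialgebraic map $w_t:\Delta(\mathcal X_t)\to\mathbb R^n$. Take $\mathcal X_{T+1}$ to be a singleton, with $V_{T+1}=0$ and $w_{T+1}=0$. All choices below are made semialgebraically, using (S1) and (S2). In particular, all strategies are Borel.

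**Step 1: The receivers' move.** A *plan* is a triple $e=(z,\alpha,c)$. Here $z\in\Delta(\mathcal X_t)$, $\alpha$ is a mixed action profile, and $c=(c_u)_{u\in\mathcal U_t}$ with $c_u\in\mathbb R^n$. Its payoffs are
$$J^i(e)=\sum_u\alpha(u)\big[r_t^i(z,u)+c_u^i\big],\qquad J^A(e)=\sum_u\alpha(u)\big[r_t^A(z,u)+V_{t+1}(\ell_t(z,u))\big].$$
Write $J=(J^1,\dots,J^n)$. Both $J$ and $J^A$ are continuous.

For each $z$, put $c_u(z)=w_{t+1}(\ell_t(z,u))$. Choose a Nash equilibrium $\alpha(z)$ of the finite game with payoffs $r_t^i(z,u)+c_u^i(z)$. Let $E_t$ be the closure of the graph of $z\mapsto(\alpha(z),c(z))$. This is a compact semialgebraic set, and it contains a plan for every belief.

Let $I_u$ be the image of $\ell_t(\cdot,u)$. Every $(z,\alpha,c)\in E_t$ satisfies the following two conditions, because they hold on the graph and are preserved under limits.

- **(P1)** $\alpha$ is a Nash equilibrium of the game with payoffs $r_t^i(z,u)+c^i_u$.
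- **(P2)** $(\ell_t(z,u),c_u)\in\Gamma(w_{t+1}|_{I_u})$ for every $u$.

Let $v_t(z)$ be the maximum of $J^A$ over the plans in $E_t$ with belief $z$. The function $v_t$ is bounded, upper semicontinuous and semialgebraic. Call a plan in $E_t$ *optimal* if it attains this maximum for its belief. Choose an optimal plan $e_t(z)$ for each $z$, and put $\omega_t(z)=J(e_t(z))$.

**Step 2: The principal's move.** Put $V_t=\operatorname{cav}v_t$, and let $Z_t$ be given by Lemma 2. If $v_t(p)=V_t(p)$, choose the one-term splitting of $p$. Otherwise choose a splitting as in Lemma 2, padded to $|\mathcal X_t|$ terms by repeating a posterior with weight zero. Define
$$w_t(p)=\sum_j\lambda_j\omega_t(z_j).$$

*Claim.* For each $(p,w)\in\Gamma(w_t)$ there are a splitting $(\lambda_j,z_j)$ of $p$, with at most $|\mathcal X_t|$ terms and positive weights, and optimal plans $e_j$ with beliefs $z_j$, such that
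$$\sum_j\lambda_jJ^A(e_j)=V_t(p),\qquad\sum_j\lambda_jJ(e_j)=w.\tag{2}$$
Moreover, either the splitting has one term, or $(z_j,J(e_j))\in\Gamma(\omega_t|_{Z_t})$ for all $j$.

To prove this, take $p^l\to p$ with $w_t(p^l)\to w$. Pass to a subsequence along which the splittings chosen for $p^l$ are all of the same one of the two kinds. By compactness, we may also assume that their weights and their plans $e_t(z_j^l)$ converge. The limits satisfy (2), since $V_t$, $J^A$ and $J$ are continuous. They also satisfy the last assertion of the Claim. Discard the terms of weight zero. Then
$$V_t(p)=\sum_j\lambda_jJ^A(e_j)\le\sum_j\lambda_jv_t(z_j)\le V_t(p),$$
so every remaining plan is optimal. This proves the Claim.

**Step 3: The strategies.** The initial label is $w_1(\hat\pi)$.

At a history in $\mathcal H_t^A$ with belief and label $(p,w)\in\Gamma(w_t)$, choose a decomposition as in the Claim. The principal is prescribed an experiment that induces its splitting, which is possible by Assumption 1. If this experiment is announced and message $j$ of the splitting occurs, the label becomes $J(e_j)$. In every other case it becomes $\omega_t(z)$, where $z$ is the new belief.

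At a history in $\mathcal H_t^B$, the belief $z$ and label $\omega$ thus always satisfy $\omega=J(e)$ for some optimal plan $e=(z,\alpha,c)$. Choose such a plan as a function of $(z,\omega)$. The receivers play $\alpha$, and after the profile $u$ the label becomes $c_u$. By (P2), the new belief and label lie in $\Gamma(w_{t+1})$.

By backward induction and (2), the continuation payoffs are $(V_t(p),w)$ at the principal's histories and $(v_t(z),\omega)$ at the receivers' histories. By (P1), no receiver gains from a one-stage deviation. Any experiment gives the principal the expectation of $v_t$ at the posterior, which is at most $V_t(p)$. Since the horizon is finite, the one-stage deviation principle shows that the profile is a PBE. This proves (a).

**Step 4: The dimension bound.** Let $\mathcal A_t$ and $\mathcal B_t$ be the sets of belief–label pairs of the histories in $\mathcal H_t^A$ and $\mathcal H_t^B$. They are semialgebraic by (S1). Their fibers lie in $\mathbb R^n$, so it remains to bound the dimension of the fibers by $\bar d=\max\{k-3,0\}$.

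The set $\mathcal A_1$ is a single point. Suppose that the bound holds for $\mathcal A_t$. A one-term splitting leaves both the belief and the label unchanged. The Claim therefore gives
$$\mathcal B_t\subset\operatorname{graph}(\omega_t)\ \cup\ \Gamma(\omega_t|_{Z_t})\ \cup\ \mathcal A_t .$$
Since $\dim Z_t\le k-2$, Lemma 1 gives the bound for $\mathcal B_t$.

Next, $\mathcal A_{t+1}$ is the union, over the finitely many $u$, of the images of $\mathcal B_t$ under the semialgebraic maps
$$(z,\omega)\mapsto\big(\ell_t(z,u),\,c_u(z,\omega)\big).$$
If $\ell_t(\cdot,u)$ is injective, each nonempty fiber of this image comes from a single fiber of $\mathcal B_t$, so it has dimension at most $\bar d$. Otherwise the affine map $\ell_t(\cdot,u)$ has $\dim I_u\le k-2$, and the bound follows from (P2) and Lemma 1.

This completes the induction. The statement for $k\le3$ follows from (S2) and (S3), which proves (b).

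**Step 5: Two states.** If $k=2$, each belief space is an interval or a point. We make two changes in the construction. Before forming $E_t$, redefine $z\mapsto(\alpha(z),c(z))$ at each of its finitely many discontinuities to equal one of its one-sided limits, using (S4). Before using $w_t$, redefine it in the same way.

These changes can only shrink the closures of the graphs. Hence (P1), (P2) and the Claim remain valid, and so do Steps 3 and 4. Every fiber of $E_t$ or of $\Gamma(w_t)$ now consists of one-sided limits, so it has at most two elements. Each label is either a point in a fiber of $\Gamma(w_t)$ or the payoff vector of a plan in a fiber of $E_t$. This proves (c). ∎

### C. Proofs of the Lower Bounds

*Proof of Lemma 3.* Let $\beta=\mathbb P(b=1)$. If $\beta D(z)>N(z)$, the checker plays $1$, so $\beta=0$. This contradicts $N(z)>0$. If $\beta D(z)<N(z)$, the checker plays $0$, so $\beta=1$. This contradicts $N(z)<D(z)$.

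Thus $\beta=N(z)/D(z)\in(0,1)$, and the speaker's indifference gives $\mathbb P(b'=1)=1/2$. Both players are then indifferent between their bits, and the bit $0$ pays zero. ∎

*Proof of Proposition 1.* Fix a PBE and an attainable $\zeta$, with its tag $\tau$ and its distribution $\xi$.

**Step 1: The last stage.** At a stage-3 posterior $z$, Lemma 3 gives $\mathbb P(b_x=1)=(1+z(x))/3$ for each $x$. The principal's expected reward is therefore $1-\|z\|_2^2$. This is strictly concave, so at every history in $\mathcal H_3^A$ the posterior almost surely equals the current belief $p$. The principal receives $1-\|p\|_2^2$.

If $p\ne\delta_*$, Lemma 3 also applies to the second family of gadgets. It shows that the receivers' continuation payoffs are
$$w^i=\eta\,\frac{p(i)}{1-p(*)}\quad(i\le d),\qquad w^i=0\quad(i>d).\tag{3}$$
In particular, all players have continuation payoff zero after a stage-2 profile that does not continue. At every belief, including $\delta_*$, we have $|w^i|\le1/(8n)$.

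**Step 2: The receivers at stage 2.** Consider any history in $\mathcal H_2^B$, with posterior $z$. Write
$$\mu=z(F),\qquad\theta_i=z(f_i),\qquad y_i=\mathbb E[Y_i].$$
Receiver $j$ plays go with probability $\alpha_j=\alpha_j(y)$. For receiver 1, the following comparisons between actions hold for each fixed tag.

If $y_i>1/4$, go is strictly worse than stop, so $\alpha_i=0$. If $y_i<-1/4$, go is strictly best, so $\alpha_i=1$. In both cases,
$$y_{i-1}=-\tfrac12 s_{i-1}\operatorname{sign}(y_i).$$
Since $\prod_j(-s_j)=-1$, repeating this around the cycle reverses the sign of $y_i$, which is impossible. Therefore
$$|y_i|\le\tfrac14\quad\text{and}\quad\tfrac14\le\alpha_i\le\tfrac34\qquad\text{for all }i.$$
Comparing alarm with stop, we obtain for $i\le d$:
$$y_i>\varepsilon\theta_i\ \Rightarrow\ \mathbb P(a_i=\mathrm{alarm})\ge\tfrac14,\qquad y_i<\varepsilon\theta_i\ \Rightarrow\ \mathbb P(a_i=\mathrm{alarm})=0.\tag{4}$$

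A change of tag alters receiver 1's continuation payoff by less than $1$. So a tag that leads by $1$ is played with probability one. Suppose that $\tau$ leads by $1$ at $z$. Then only one continuing profile has positive probability, and we let $w$ be the continuation payoff vector after it. Since $0<\alpha_i<1$, receiver $i$ is indifferent between go and the best alternative. This gives
$$y_i+\psi_i(y_i)=w^i\prod_{j\ne i}\alpha_j(y)\qquad(i=1,\dots,n),\tag{5}$$
where $\psi_i(y_i)=\max\{0,y_i-\varepsilon\theta_i\}$ for $i\le d$, and $\psi_i=0$ for $i>d$.

For given $z$ and $w$, the system (5) has at most one solution in $[-\frac14,\frac14]^n$. Indeed, each $\psi_i$ is nondecreasing, so two solutions $y,y'$ satisfy
$$\|y-y'\|_\infty\le\frac{n-1}{8n}\,\|y-y'\|_\infty.$$

**Step 3: An affine upper bound for the principal.** The expectation of the $i$-th term of the sum in (1), including the factor $1/\varepsilon$, is
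$$Q_i=\frac1\varepsilon\big[(2\mu-\theta_i)y_i-4\mu\,\mathbb P(a_i=\mathrm{alarm})\big].$$
Note that $\mu\le2\mu-\theta_i\le2\mu$. If $y_i>\varepsilon\theta_i$, then (4) and $y_i\le1/4$ give $Q_i\le-\mu/(2\varepsilon)$. Otherwise $Q_i\le(2\mu-\theta_i)y_i/\varepsilon$. Hence
$$Q_i\le\theta_i(2\mu-\theta_i),\tag{6}$$
and when $\mu>0$, equality requires $y_i=\varepsilon\theta_i$.

After a continuing profile, the next belief puts mass $\mu$ on $*$. The principal's stage-3 payoff is then between $0$ and $1-\mu^2\le2(1-\mu)$. So the last term of (1) and the stage-3 payoff together have expectation in $[-2(1-\mu),0]$.

Define the affine function
$$\Lambda(z)=\sum_{i=1}^d\big[2(1-\zeta_i)\theta_i+\zeta_i^2\mu\big].$$
For $\mu>0$, put $\varphi_i=\theta_i/\mu\in[0,1]$. Expanding both sides shows that
$$\Lambda(z)-\sum_{i=1}^d\theta_i(2\mu-\theta_i)=\mu\sum_{i=1}^d(\varphi_i-\zeta_i)^2+\mu(1-\mu)\sum_{i=1}^d\varphi_i(2-\varphi_i).$$
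The right side is nonnegative. Since every $\zeta_i>0$, it vanishes only when $z=\zeta$.

For $\mu=0$, the tag $\mathrm{out}$ is played and the principal's payoff is $0=\Lambda(z)$. Combining these facts with (6), we obtain the following statement.

> **(⋆)** At every history in $\mathcal H_2^B$, the principal's continuation payoff is at most $\Lambda(z)$. Equality holds if $\mu=0$. If $\mu>0$, equality requires $z=\zeta$ and $y_i=\varepsilon\zeta_i$ for all $i\le d$.

**Step 4: Approaching the bound.** For small $\nu>0$, define the belief
$$z^\nu=\zeta+\nu\Big(\xi+\sum_{i=1}^d\delta_{f_i}-(d+1)\delta_{f_0}\Big).$$
This is a probability vector because $\zeta_0>0$. It has $\mu=1-\nu$ and $\theta_i=\zeta_i+\nu$ for $1\le i\le d$. For small $\nu$, the tag $\tau$ leads by $1$ at $z^\nu$.

The continuing profile with tag $\tau$ leads to the belief $(1-\nu)\delta_*+\nu\rho^\zeta$. By (3), at every history with posterior $z^\nu$ we have $w^i=\Phi_i(\zeta)$ for $i\le d$, and $w^i=0$ for $i>d$.

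Since $\varepsilon\zeta_i<\varepsilon\theta_i$, the vector $y^\zeta$ solves (5). By uniqueness, $y=y^\zeta$, and by (4) no alarm is played. Thus $Q_i=(2-3\nu-\zeta_i)\zeta_i$. As $\nu\to0$, the principal's continuation payoff tends to
$$\sum_{i=1}^d\zeta_i(2-\zeta_i)=\Lambda(\zeta),$$
uniformly over the histories with posterior $z^\nu$.

**Step 5: The bound must be attained.** Let $p=\frac12\zeta+\frac12\mathrm{Unif}(G)$. The uniform prior has a two-term splitting that gives $p$ positive weight. So some history $h\in\mathcal H_2^A$ has belief $p$.

Let $\lambda_\nu$ be the largest number such that $\lambda_\nu z^\nu\le p$ coordinatewise. Since $p$ has full support, $\lambda_\nu\to1/2$. At $h$, consider the experiment that divides $p$ into three parts:

- the part $\lambda_\nu z^\nu$;
- the restriction of $p-\lambda_\nu z^\nu$ to $G$;
- the restriction of $p-\lambda_\nu z^\nu$ to $F$.

It is available because $|\mathcal M_2|\ge|\mathcal X_2|\ge3$. The second part pays zero, by (⋆). The third has probability $\frac12-\lambda_\nu(1-\nu)\to0$, and payoffs are bounded. By Step 4, the payoff from this experiment tends to $\frac12\Lambda(\zeta)=\Lambda(p)$.

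Sequential rationality therefore gives the principal at least $\Lambda(p)$ at $h$. The posterior has mean $p$ and $\Lambda$ is affine, so equality must hold in (⋆) almost surely. Since $\mathbb E[\mu]=1/2$, posteriors with $\mu>0$ have positive probability. Hence there is a history in $\mathcal H_2^B$ with $z=\zeta$ and $y_i=\varepsilon\zeta_i$ for all $i\le d$.

At this history the tag $\tau$ is played, and (5) gives
$$w^i=\frac{\varepsilon\zeta_i}{\prod_{j\ne i}\alpha_j(y)}\qquad(i\le d).$$
If $d=n$, then $y=y^\zeta$. If $(d,n)=(1,2)$, the product is $\alpha_2(y)$, which depends only on $y_1=y_1^\zeta$. In both cases $w^i=\Phi_i(\zeta)$. Finally, $\zeta$ is supported on $F$, so the belief after the continuing profile is $\delta_*$. ∎

*Proof of Theorem 2.* Part (a) was proved in Example 1. For the other parts, take $p^*=\delta_*$.

For (b), use Example 3, which has three states at every stage. There,
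$$\Phi_1(\zeta)=\frac{\varepsilon\zeta_1}{\frac12+\varepsilon\zeta_1}$$
is strictly increasing in $\zeta_1$. Proposition 1, applied to $\zeta^1,\dots,\zeta^L$, gives $L$ distinct elements of $\mathcal W_3^g(\delta_*)$.

For (c), use Example 4 with $n'=\max\{d,2\}$ receivers, and add $n-n'$ receivers with one action and zero rewards. This game has $k=2d+2$. By Proposition 1, the projection of $\mathcal W_3^g(\delta_*)$ onto the first $d$ coordinates contains the image under $\Phi$ of the open set
$$\Big\{(\zeta_1,\dots,\zeta_d):\ \zeta_i>0,\ \sum_{i=1}^d\zeta_i<1\Big\}.$$
The formula for $\Phi$ defines a smooth map near the origin, whose derivative at the origin is $2^{n'-1}\varepsilon$ times the identity. So $\Phi$ is a diffeomorphism on a neighborhood of the origin. This neighborhood meets the displayed set in a nonempty open set, and we take $O$ to be its image. The set $O$ is open, nonempty and independent of $g$. ∎
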